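# Tight worst-case bounds for large width nearest prototype classification on finite distance spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider binary classifiers given by $n$ labeled prototypes in a finite distance space of diameter 1, where the distance need not be symmetric or satisfy the triangle inequality. Let $\gamma\in(0,1]$ be a width, and let $v\ge1$ bound the VC-dimension of the half-spaces of the space at offsets $\gamma/100$ and $\gamma/2$. We show that, on $m$ examples and with confidence $1-\delta$, the error exceeds the empirical $\gamma$-margin error by $O(\sqrt{(\Lambda+\ln(1/\delta))/m})$, where
$$\Lambda=nv\Big(\ln n+\min\Big\{n,\ \ln\tfrac e\gamma,\ \sqrt{v\ln\tfrac e\gamma}\Big\}\Big).$$
For $v$ above an absolute constant, $\gamma\le1/100$, $m\ge\Lambda$ and small constant $\delta$, this is optimal in the worst case up to a constant factor, even among metric spaces. A companion bound with explicit constants replaces the term $n^2w\ln m$ in a theorem of Anthony and Ratsaby by $nw$, where $w$ is their complexity parameter at the same width.

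## 1. Introduction

A nearest-prototype classifier stores $n$ labeled points and gives each input the label of the closest one. It needs only a way of measuring dissimilarity, so it applies to strings, graphs and other objects with no natural vector representation. The dissimilarities used for such objects are often not metrics.

Anthony and Ratsaby [6] bounded the generalization error of these classifiers on an arbitrary finite distance space. Their bound holds simultaneously for all values of a width parameter $\gamma$ and has order $\sqrt{n^2w\ln m/m}$. Here $m$ is the sample size, and $w$ is an upper estimate, computed from the distance matrix, for the VC-dimension of the half-spaces at offset $\gamma$. The factor $n^2$ comes from counting separately the half-spaces of all oppositely labeled pairs of prototypes.

In the current paper we determine, up to a constant factor, the worst-case error in terms of the number of prototypes, the VC-dimension of the half-spaces and the width. The answer is governed by the quantity $\Lambda$ of the abstract, in which the VC-dimension $v$ is measured at offsets $\gamma/100$ and $\gamma/2$. The upper bound holds on every finite distance space and has no further dependence on the number of points. The matching lower bound is proved for $v$ above an absolute constant and $\gamma\le1/100$. We also show that $v$ cannot be replaced by the VC-dimension at offset $\gamma$ alone.

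The dependence on the width differs from what discretization suggests. Specifying the distances to a prototype with accuracy $\gamma$ can take about $v\ln(1/\gamma)$ bits. But once $\ln(1/\gamma)$ exceeds $v$, the width contributes only $v\sqrt{v\ln(1/\gamma)}$ per prototype to $\Lambda$. The reason is as follows. Pairs of prototypes that compete for many points are few, and their half-spaces can be listed. A prototype that competes with many others, for a few points each, can be located well enough by comparing it with a small random set of them. Only the members of that set need to be specified accurately.

Our constant in this bound is large. We therefore also give an elementary bound of order $\sqrt{nw/m}$ with explicit constants, which improves the theorem of [6] in its own parameter and at the same width.

Several tools come from earlier work. We pass from a combinatorial dimension to an error bound by the uniform convergence theorem of Alon, Hanneke, Moran and Waknine [3]. We use a variant of the $\varepsilon$-net theorem for partial concept classes of Bourneuf, Charbit and Thomassé [8], and the minimax and median arguments of sample compression [13, 14]. Random pivots are a standard device in computational geometry [9] and in selection with imprecise comparisons [1, 2]. The term $nv\ln n$ in the lower bound comes from a theorem of Csikós, Kupavskii and Mustafa [10].

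## 2. Setup

### 2.1. Nearest-prototype classifiers and width

Write $[n]=\{1,\dots,n\}$. Let $\mathcal X$ be an ordered set of $N$ points, and let $d:\mathcal X\times\mathcal X\to[0,1]$ be any function. Fix $n\ge2$. A classifier is given by prototypes $R=(p_1,\dots,p_n)\in\mathcal X^n$, with repetitions allowed, and labels $\sigma\in\{-1,1\}^n$ in which both signs occur. Its signed width is
$$f_{R,\sigma}(x)=\min_{j:\,\sigma_j=-1}d(x,p_j)-\min_{i:\,\sigma_i=1}d(x,p_i).$$
We set $h_{R,\sigma}(x)=1$ if $f_{R,\sigma}(x)>0$, and $h_{R,\sigma}(x)=-1$ otherwise.

### 2.2. Probabilistic modeling of learning

The sample consists of $m$ independent examples from a distribution $P$ on $\mathcal Z=\mathcal X\times\{-1,1\}$, and $P_m$ is its empirical measure. However ties are broken, the error of the classifier is at most $P(Yf_{R,\sigma}(X)\le0)$. We seek bounds on
$$\operatorname{gap}_\gamma(R,\sigma)=P\big(Yf_{R,\sigma}(X)\le0\big)-P_m\big(Yf_{R,\sigma}(X)\le\gamma\big)$$
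that hold for all $R$, $\sigma$ and $\gamma\in(0,1]$ at once. Throughout, $\delta\in(0,1)$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.3. Half-spaces

For $\alpha\ge0$, the half-spaces at offset $\alpha$ are
$$W_\alpha(p,q)=\{x:d(x,q)-d(x,p)>\alpha\},\qquad\mathcal W_\alpha=\{W_\alpha(p,q):p,q\in\mathcal X\}.$$
Put $G=\ln(e/\gamma)$ and define
$$v(\gamma)=\max\{1,\mathrm{VC}(\mathcal W_{\gamma/100}),\mathrm{VC}(\mathcal W_{\gamma/2})\},$$
$$\Lambda(n,v,\gamma)=nv\big(\ln n+\min\{n,G,\sqrt{vG}\}\big).$$

As in [6], let $F$ be the matrix with entry $d(x,q)-d(x,p)$ in row $x$ and column $(p,q)$, for $p\ne q$. Let $M(\gamma)$ be the number of its entries that exceed $\gamma$.

The parameter of [6] is defined as follows. List the non-zero vertices of $\{0,1\}^N$ by increasing number of ones, and let $\lambda(\nu)$ be the length of the shortest initial segment with at least $\nu$ ones in total. Then $w(\gamma)=\log_2(\lambda(\nu)+1)$, where $\nu$ is obtained by adding, with upward rounding, the multiplicities of the entries of $F$ that are at least $\gamma$. In particular $\nu\ge M(\gamma)$. The $i$th vertex of the list has at most $i$ ones, so $\nu\le\lambda(\nu)^2$, and hence
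$$M(\gamma)+1\le4^{w(\gamma)}.\tag{1}$$

## 3. Towards bounding the probability

### 3.1. Counting the events

**Proposition 1.** *With probability at least $1-\delta/2$, for all $R,\sigma,\gamma$,*
$$\operatorname{gap}_\gamma(R,\sigma)\le\sqrt{\frac{2n\ln(M(\gamma)+1)+\ln(4/\delta)}{2m}}.$$

*Proof.* Write $M=M(\gamma)$, and call $(p,q)$ active if $W_\gamma(p,q)\neq\emptyset$. There are at most $M$ active pairs. We have
$$\{x:f_{R,\sigma}(x)>\gamma\}=\bigcup_{i:\,\sigma_i=1}\ \bigcap_{j:\,\sigma_j=-1}W_\gamma(p_i,p_j).$$
If this set is non-empty, discard each $i$ whose intersection is empty. Every remaining positive prototype forms an active pair with every negative one. Both sets of prototypes have at most $n-1$ members, so they are the two projections of a sequence of $n-1$ active pairs. The displayed set therefore has at most $M^{n-1}+1\le(M+1)^{n-1}$ possible values. The same holds for $\{f_{R,\sigma}<-\gamma\}$.

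Thus there are at most $(M+1)^{2n-2}$ events $\{Yf_{R,\sigma}(X)\le\gamma\}$, and this family depends on $\gamma$ only through $M$. By Hoeffding's inequality, the probability that $P-P_m$ exceeds the stated bound on a given event is at most $(M+1)^{-2n}\delta/4$. Summing over the events and over $M\ge0$ gives at most $\delta/2$. Finally, $P(Yf_{R,\sigma}\le0)\le P(Yf_{R,\sigma}\le\gamma)$. ∎

### 3.2. Bounding the probability in terms of the width dimension

Say that $S\subseteq\mathcal X$ is *$\gamma$-shattered* if for every $A\subseteq S$ there is $(R,\sigma)$ with $f_{R,\sigma}>\gamma$ on $A$ and $f_{R,\sigma}\le0$ on $S\setminus A$. The *width dimension* $D(n,\gamma)$ is the largest size of such a set.

We use the main theorem of [3] at scale $1/2$, on a finite domain. Let $\mathcal F$ be a class of functions into $[-1,1]$, and let $k\ge1$. Suppose there are no $k+1$ points $z_i$ with thresholds $t_i$ on which $\mathcal F$ realizes every pattern of the alternatives $g(z_i)\ge t_i+\frac14$ and $g(z_i)\le t_i-\frac14$. Then, with probability at least $1-\delta$, the mean and the sample mean of every $g\in\mathcal F$ differ by at most
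$$\tfrac12+O\big(\sqrt{(k+\ln(1/\delta))/m}\big).\tag{2}$$
The next proposition is a consequence of this theorem. See [15] for a related application of [3] to partial concept classes.

**Proposition 2.** *With probability at least $1-\delta/2$, for all $R,\sigma,\gamma$,*
$$\operatorname{gap}_\gamma(R,\sigma)\le O\Big(\sqrt{\big(D(n,\gamma)+1+\ln(1/\delta)\big)/m}\Big).$$

*Proof.* Fix $k\ge1$. Consider all pairs of disjoint sets
$$A=\{(x,y):yf_{R,\sigma}(x)\le0\},\qquad B=\{(x,y):yf_{R,\sigma}(x)>\gamma\},$$
where $D(n,\gamma)\le k$. Suppose that every partition of $T\subseteq\mathcal Z$ into two parts has its first part in $A$ and its second in $B$ for some such pair. Choose one pair for each partition, and let $\gamma$ be the least width used. Since $-f_{R,\sigma}=f_{R,-\sigma}$, the examples of $T$ with a given label form a $\gamma$-shattered set. Hence $|T|\le2k$.

Attach to each example an independent uniform tag in $[m^2]$. Put $a=m/(2m+2)\in[\frac14,\frac12)$. Let $\mathcal F$ consist of the functions $a(\mathbf 1_{A'}-\mathbf 1_{B'})$, where $A'\subseteq A\times[m^2]$ and $B'\subseteq B\times[m^2]$ for a pair $(A,B)$ as above. Two values of such functions that differ by at least $1/2$ must be $a$ and $-a$. No function takes both values at tagged copies of the same example. So (2) applies with $2k$ in place of $k$. Let $\varepsilon_k$ be its second term when $\delta$ is replaced by $2^{-k-1}\delta$.

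Given $(A,B)$, let $A'$ be $A\times[m^2]$ with the sample points removed, and let $B'$ consist of the sample points in $B\times[m^2]$. The sample points have total probability at most $1/m$. Thus (2) gives
$$a\big(P(A)-1/m+P_m(B)\big)\le\tfrac12+\varepsilon_k,$$
so $P(A)-(1-P_m(B))\le2/m+4\varepsilon_k$. Take a union bound over $k$, and use $k=\max\{1,D(n,\gamma)\}$. ∎

## 4. Bounding the width dimension

In this section we prove that $D(n,\gamma)=O(\Lambda(n,v(\gamma),\gamma))$. Write $v=v(\gamma)$ and $\eta=\gamma/100$. Suppose, for a contradiction, that $S$ is $\gamma$-shattered and $s=|S|\ge C_1\Lambda(n,v,\gamma)$, where $C_1$ is a large absolute constant. Put
$$K=\frac{s}{nv},\qquad H=\ln\frac{es}{v\eta}=G+\ln(100nK),\qquad\kappa=\min\{n,H,\sqrt{vH}\}\ge1.$$
The function $y\mapsto\min\{n,y,\sqrt{vy}\}$ has slope at most 1. Therefore
$$K\ge C_1,\qquad\max\{\kappa,\ln(nK)\}\le K/C_1+\ln(100K).\tag{3}$$
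In particular, we may assume that $K\ge\max\{10^5,\,1+\kappa,\,\ln(nK)\}$.

### 4.1. Descriptions

We shall show that all subsets of $S$ have descriptions that are too short. An object is *described at cost $b$* if it belongs to a list of at most $e^b$ objects, where the list depends only on $\mathcal X,d,S,n,\gamma$ and the objects described earlier. Costs of successive descriptions add. The list may not otherwise depend on the prototypes, although the choice of an object from it may.

For $a>0$, an integer $b\ge0$ and $0<z\le1$, the binomial theorem gives
$$\ln\sum_{i\le a}\binom bi\le a\ln(1/z)+zb.\tag{4}$$
At $z=a/(a+b)$ the right side is at most
$$\Psi(a,b):=a\ln(e+eb/a).$$
So a set of at most $a$ out of $b$ known objects costs at most $\Psi(a,b)$. By Sauer's Lemma [5], (4) also bounds the logarithm of the number of traces on $b$ points of a class of VC-dimension at most $a$.

The function $\Psi$ increases in both arguments and is at least $a$. For $c\ge1$ it satisfies
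$$\Psi(ca,b)\le c\Psi(a,b),\qquad\Psi(a,cb)\le\Psi(a,b)+a\ln c,\qquad\Psi(a,b)\le2\sqrt{ab}\ \text{ if }a\le b.\tag{5}$$

### 4.2. Sampling constraints

Write $\phi_p(x)=d(x,p)$. A *constraint* is a condition $\phi(x)\le t$ or $\phi(x)\ge t$, with $x\in\mathcal X$ and $t\in\mathbb R$. A point $p$ *satisfies* it if $\phi_p$ does, and *violates* it if $\phi_p$ fails it by more than $\eta$. A point may do neither.

The following is a version of the $\varepsilon$-net theorem for partial classes [8]. We give a proof because we need draws that are not identically distributed.

**Proposition 3.** *Let $U$ be a finite indexed family of constraints, all satisfied by one point. Make finitely many independent draws, each returning a member of $U$ or nothing, and let $\pi(u)$ be the expected number of times that $u$ is drawn. Let $\Xi$ be the maximum of $\pi(\{u:p\text{ violates }u\})$ over the points $p$ that satisfy all drawn constraints. Then, for $0<z\le1$,*
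$$\mathbb E\,\Xi\le2v\ln(1/z)+3z\,\pi(U).$$

*Proof.* For a sequence of constraints, call a set $A$ of positions *realizable* if some point violates the constraints at positions in $A$ and satisfies the others. We claim that the realizable sets have VC-dimension at most $v$.

Suppose they shatter a set $I$ of positions, and let $x_i$ be the point in the $i$th constraint. Of satisfying and violating that constraint, one gives a high value at $x_i$ and the other a low value, and the two differ by more than $\eta$. For $A\subseteq I$, choose $q$ high on $A$ and low on $I\setminus A$, and choose $p$ with the opposite pattern. Then, for $i\in I$, we have $x_i\in W_\eta(p,q)$ exactly when $i\in A$. So these $x_i$ are distinct and shattered by $\mathcal W_\eta$, proving the claim.

Let $Z=(Z_1,\dots,Z_b)$ be the draws and $Z'$ an independent copy. Let $a$ be the largest number of entries of $Z'$ violated by a point that satisfies the constraints in $Z$. Then $\Xi\le\mathbb E[a\mid Z]$. For $T\subseteq[b]$, define $Z^T$ and $a^T$ by first exchanging $Z_i$ and $Z'_i$ for all $i\in T$. Each $a^T$ is distributed as $a$.

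Suppose $p$ attains $a^T$, and let $A$ be any subset of its $a^T$ violated positions. Then $p$ shows that $A$ is realizable for $Z^{T\triangle A}$. The map $(T,A)\mapsto(T\triangle A,A)$ is injective. If $r$ is the number of non-empty draws in $Z$ and $Z'$ together, the claim and (4) give
$$2^{-b}\sum_T2^{a^T}\le\exp\big(v\ln(1/z)+zr\big).$$
By Jensen's inequality, the average of $a^T$ over $T$ is at most $(v\ln(1/z)+zr)/\ln2$. Now take expectations, using $\mathbb Er=2\pi(U)$. ∎

The minimax and median arguments of [13, 14] now give a description of a single prototype. All weights below are non-negative, and they need not have been described.

**Proposition 4.** *Let $p\in\mathcal X$, let $\omega$ be a weight function on $S$, and let $0<\varepsilon\le1/2$. At cost $O(vH\ln(1/\varepsilon))$ one can describe $\bar\phi:S\to\mathbb R$ such that $|\bar\phi-\phi_p|\le2\eta$ outside a set of weight at most $\varepsilon\,\omega(S)$.*

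*Proof.* There are at most $3s/\eta$ constraints with $x\in S$ and $t\in\{0,\eta,\dots,\lceil1/\eta\rceil\eta\}$. For every satisfiable set of at most $100v$ of them, take the first point that satisfies it. These points form a set $\mathcal N$ with $\ln|\mathcal N|\le\Psi(100v,3s/\eta)=O(vH)$.

Let $\mu$ be a distribution on $S$. Draw $x$ from $\mu$, and then one of the constraints
$$\phi(x)\le\eta\lceil\phi_p(x)/\eta\rceil,\qquad\phi(x)\ge\eta\lfloor\phi_p(x)/\eta\rfloor$$
with equal probability. Do this $100v$ times independently. A point $q$ with $|\phi_q(x)-\phi_p(x)|>2\eta$ violates one of the two constraints at $x$. Proposition 3 with $z=1/36$ therefore gives $q\in\mathcal N$ with
$$\mu\big(|\phi_q-\phi_p|>2\eta\big)\le\frac{2v\ln36+300v/36}{50v}<\frac13.$$
By the minimax theorem, there is a distribution on $\mathcal N$ under which, for each $x\in S$, we have $|\phi_q(x)-\phi_p(x)|>2\eta$ with probability at most $1/3$. By Hoeffding's inequality, the pointwise median of $O(\ln(1/\varepsilon))$ independent draws fails at each $x$ with probability at most $\varepsilon$. Some choice of these draws gives the required $\bar\phi$. ∎

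### 4.3. Comparing prototypes

Fix prototypes $p_1,\dots,p_n$ and write $\phi_i=\phi_{p_i}$. A *query* is a triple $(x,i,j)\in S\times[n]\times[n]$. At level $t\in\{0,50\eta\}$, it is

- *high* if $\phi_j(x)-\phi_i(x)>t+13\eta$;
- *low* if $\phi_j(x)-\phi_i(x)\le t$.

The answer "no" to a high query is *wrong*, as is "yes" to a low query. All other answers are correct.

The next proposition is the source of the square root in $\Lambda$. We call the members of its set $V$ *pivots*.

**Proposition 5.** *Suppose that $V\subseteq[n]$, of size $k$, and a set $Q$ of queries have been described, where $Q\subseteq S\times V\times[n]$ or $Q\subseteq S\times[n]\times V$. Fix a level $t$, weights $\omega$ on $Q$ and $0<\varepsilon\le1/2$. Then answers to all the queries, with the wrong ones weighing at most $\varepsilon\,\omega(Q)$, can be described at cost*
$$O\big(\varepsilon^{-3}\Psi(B,|Q|)\big),\qquad B=nv+\sqrt{kn}\,v\kappa.$$

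*Proof.* Replacing $d$ by $1-d$ exchanges the two indices of a query and preserves every $\mathcal W_\alpha$. So we may assume $Q\subseteq S\times V\times[n]$. We may also assume $\omega(Q)=1$.

The queries with given $(i,j)$ form a *block*. Let $\alpha=\eta$ if $t=0$, and $\alpha=\gamma/2$ if $t=50\eta$. Answering "yes" exactly when $x\in W_\alpha(p_i,p_j)$ is always correct. Naming at most $h$ non-empty blocks costs at most $\Psi(h,|Q|)$. By (4), the traces of their half-spaces together cost at most $hv\ln(1/z)+z|Q|$ for any $z\in(0,1]$. Hence
$$\text{correct answers on at most }h\text{ blocks cost at most }2\Psi(hv,|Q|).\tag{6}$$
If $\kappa=n$, apply (6) to all $kn$ blocks; since $knv\le B$, we are done. Otherwise put
$$r=\lceil120nv/\varepsilon^2\rceil,\qquad h=\sqrt{knvH}.$$
We are in *case I* if $\kappa=H$ or $h\le r$, and in *case II* otherwise. Note that $hv\le B$ whenever $\kappa=\sqrt{vH}$, and so throughout case II.

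*Heavy blocks.* In case II, call a block heavy if its weight exceeds $1/h$, and answer the heavy blocks by (6). In case I no block is called heavy.

*Replacing the prototypes.* For each $i\in V$, choose $\bar\phi_i$ by Proposition 4, with weights $\sum_j\omega(x,i,j)$ and accuracy $\varepsilon/3$. We do not yet describe these functions. Let $U$ be the set of high or low queries $(x,i,j)\in Q$ outside the heavy blocks for which $|\bar\phi_i(x)-\phi_i(x)|\le2\eta$. Attach to each the constraint
$$\phi(x)\ge\bar\phi_i(x)+t+11\eta\ \text{ if it is high},\qquad\phi(x)\le\bar\phi_i(x)+t+2\eta\ \text{ if it is low}.$$
The point $p_j$ satisfies this constraint. We now sample from $U$.

- In case I, make $r$ independent draws, each returning $u\in U$ with probability $\omega(u)$.
- In case II, mark each pivot independently with probability $r/h$. From each non-heavy block with a marked pivot, make one independent draw, returning each $u\in U$ of that block with probability $h\omega(u)$.

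With the remaining probability, a draw returns nothing. Let $\tilde p_j$ be the first point that satisfies the sampled constraints whose queries have last index $j$, and write $\tilde\phi_j=\phi_{\tilde p_j}$.

For a fixed $j$, the draws are independent in both cases, because in case II its blocks have different pivots. In both cases $\pi=r\omega$. Apply Proposition 3 for each $j$ with $z=\varepsilon/72$, and add the results. The queries $(x,i,j)\in U$ whose constraints are violated by $\tilde p_j$ have expected weight at most
$$\frac{2nv\ln(72/\varepsilon)}{r}+\frac{\varepsilon}{24}\le\frac{\varepsilon}{12}.\tag{7}$$
By Markov's inequality, we can fix an outcome in which this weight is at most $\varepsilon/3$, at most $4r$ queries are sampled, and, in case II, at most $4kr/h$ pivots are marked.

Describe the sampled queries and whether each is high or low, at cost $\Psi(4r,2|Q|)=O(\varepsilon^{-2}\Psi(B,|Q|))$. Describe $\bar\phi_i$ for the pivots that occur in them. If $\kappa=H$, this costs $O(kvH/\varepsilon)=O(B/\varepsilon)$. Otherwise at most $4kr/h$ pivots occur, in either case, and the cost is
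$$O\Big(\frac{krvH}{h\varepsilon}\Big)=O\Big(\frac{rh}{n\varepsilon}\Big)=O(\varepsilon^{-3}hv)=O(\varepsilon^{-3}B).$$
All the points $\tilde p_j$ are now determined.

*Replacing the pivots.* Let $U'\subseteq U$ consist of the queries whose constraints are not violated by the corresponding $\tilde p_j$. For $(x,i,j)\in U'$, the point $p_i$ satisfies the new constraint
$$\phi(x)\le\tilde\phi_j(x)-t-8\eta\ \text{ if the query is high},\qquad\phi(x)\ge\tilde\phi_j(x)-t-5\eta\ \text{ if it is low}.$$
Make $r$ draws from $U'$ as in case I. Let $\hat p_i$ be the first point that satisfies the sampled new constraints with pivot $i$. Apply Proposition 3 for each $i\in V$. As in (7), there is an outcome in which the new constraints violated by the corresponding $\hat p_i$ weigh at most $\varepsilon/12$. Describe this sample as before. It determines every $\hat p_i$, since the functions $\tilde\phi_j$ are known.

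Outside the heavy blocks, answer "yes" exactly when $\tilde\phi_j(x)-\phi_{\hat p_i}(x)>t+6\eta$. Consider a query in $U'$ whose new constraint is not violated. The difference is at least $t+7\eta$ if the query is high, and at most $t+6\eta$ if it is low, so its answer is correct. The wrong answers therefore weigh at most $\varepsilon/3+\varepsilon/3+\varepsilon/12\le\varepsilon$. ∎

### 4.4. Finding a near prototype

To use Proposition 5 we must know which prototypes to compare at each point. Naming them directly would cost about $s\ln n$, which is too much. We first reduce the candidates at each point to a short list.

**Proposition 6.** *Let a non-empty $I\subseteq[n]$ have been described. At cost $O(nv\ln(nK))$ one can describe non-empty lists $L(x)\subseteq I$, for $x\in S$, of size at most $K^6$, such that*
$$\min_{j\in L(x)}\phi_j(x)\le\min_{j\in I}\phi_j(x)+7\eta$$
*for all but $s/50$ points.*

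*Proof.* If $n\le K^6$, take $L(x)=I$. Otherwise $\kappa<K<n$, so $\sqrt H\le\kappa$ and $H\le K^2$.

Put each index of $I$ into a set $V$ independently with probability $K^{-3}$. At each $x$, the expected number of indices of $I$ that are strictly nearer than all members of $V$ is at most $K^3$. By Markov's inequality, and after adding one index if necessary, we can fix a non-empty $V$ with $|V|\le4n/K^3$ for which this number exceeds $K^4$ at no more than $3s/K$ points.

Describe $V$. For each $i\in V$, describe $\bar\phi_i$ by Proposition 4, with unit weights and accuracy $1/(nK)$. The cost is $O(n+nK^{-3}vH\ln(nK))=O(nv)$. Let $\theta(x)=\min_{i\in V}\bar\phi_i(x)$, and let $c_0(x)$ be the first index attaining the minimum. Put
$$J(x)=\{j\in I:\phi_j(x)<\theta(x)-2\eta\}.$$
There is a set $S_1$, omitting at most $4s/K$ points of $S$, on which
$$\phi_{c_0(x)}(x)\le\theta(x)+2\eta,\qquad|J(x)|\le K^4.$$
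Let $j^*(x)$ be a nearest index in $I$, and let $S_2=\{x\in S_1:\phi_{j^*(x)}(x)\le\theta(x)-5\eta\}$. On $S_1\setminus S_2$, the index $c_0(x)$ is already within $7\eta$ of the minimum.

For $j\in I$, the point $p_j$ satisfies

- the *upper* constraints $\phi(x)\le\theta(x)-5\eta$, for $x\in S_2$ with $j^*(x)=j$;
- the *lower* constraints $\phi(x)\ge\theta(x)-2\eta$, for $x\in S_1$ with $j\notin J(x)$.

Sample each point of $S_2$ independently with probability $10^5/K$, and take its upper constraint. Separately, sample each point of $S_1$ independently with probability $K^{-5}$, and take all its lower constraints. Let $\tilde p_j$ be the first point that satisfies the sampled constraints of $j$.

Apply Proposition 3 for each $j$, with $z=10^{-4}$ for upper constraints and $z=1/n$ for lower ones. The expected total numbers of upper and lower constraints violated by the corresponding $\tilde p_j$ are at most
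$$\frac{2nvK\ln10^4}{10^5}+\frac{3s}{10^4}\le\frac s{1000}\qquad\text{and}\qquad2nvK^5\ln n+3s\le3K^5s.$$
Fix an outcome in which these two numbers and the two sample sizes are at most five times their means.

Describe the first sample with its values $j^*(x)$, and the second sample with its sets $J(x)$. These amount to $O(nv)$ elements of $S$ or $S\times[n]$, so the cost is $O(\Psi(nv,ns))=O(nv\ln(nK))$. They determine the points $\tilde p_j$. Set
$$L(x)=\{c_0(x)\}\cup\{j\in I:\phi_{\tilde p_j}(x)\le\theta(x)-4\eta\}.$$
If $x\in S_2$ and its upper constraint is not violated, then $j^*(x)\in L(x)$. If $x\in S_1$, every index in $L(x)$ other than $c_0(x)$ lies in $J(x)$ or has a violated lower constraint at $x$. Thus $\sum_{x\in S_1}|L(x)|\le17K^5s$.

Replace every list longer than $K^6$ by $\{c_0(x)\}$. This affects at most $17s/K$ points of $S_1$. In all, the conclusion fails at no more than $21s/K+s/200\le s/50$ points. ∎

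We next halve the lists repeatedly. Long lists need few pivots, so the costs that involve $\kappa$ form a convergent series.

**Proposition 7.** *Let non-empty lists $L(x)\subseteq[n]$ of size at most $K^6$ have been described. At cost*
$$O\Big(s\big((\ln K)^{33}K^{-1/2}+(\kappa/K)^{1/2}\big)\Big)$$
*one can describe indices $c(x)\in L(x)$ such that $\phi_{c(x)}(x)\le\min_{j\in L(x)}\phi_j(x)+26\eta$ for all but $s/50$ points.*

*Proof.* We construct $c$ for lists of size at most $\ell=2^a$ by induction on $a$. There is nothing to do when $a=0$. For $a\ge1$, put
$$\beta=10^{-3}a^{-2},\qquad b=4/\beta^2,\qquad\varepsilon=\beta/(5b^2).$$
We show that step $a$ adds at most $8\beta s$ exceptional points. Let $j^*(x)$ be a nearest index in $L(x)$.

*Choosing pivots.* Put each index into $V$ independently with probability $\rho=\min\{1,4/(\beta\ell)\}$, and let $V(x)=V\cap L(x)$. Call $x$ exceptional if $|V(x)|>b$, or if more than $\ell/4$ members of $L(x)$ are strictly nearer to $x$ than all members of $V(x)$. These two counts have means at most $4/\beta$ and $(1-\rho)/\rho\le\beta\ell/4$. So $x$ is exceptional with probability at most $2\beta$.

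Fix and describe a set $V$ with $|V|\le12n/(\beta\ell)$ and at most $6\beta s$ exceptional points. Wherever $|V(x)|>b$, redefine $V(x)=\emptyset$.

*Halving the lists.* Apply Proposition 5 at level 0 to the queries $(x,j,i)$ with $j\in L(x)$ and $i\in V(x)$. Give each query weight $4/\ell$, and add 1 if $j=j^*(x)$. The total weight is at most $5bs$, so the wrong answers weigh at least 1 at no more than $\beta s$ points. Call these points exceptional too.

Let $L'(x)$ consist of those $j\in L(x)$ for which every answer is "yes". At a non-exceptional point, fewer than $\ell/4$ answers are wrong, and a correct "yes" implies $\phi_j(x)<\phi_i(x)$. Hence $|L'(x)|\le\ell/2$. Moreover, all answers with $j=j^*(x)$ are correct there, so
$$j^*(x)\in L'(x)\qquad\text{or}\qquad\phi_i(x)\le\phi_{j^*(x)}(x)+13\eta\ \text{ for some }i\in V(x).\tag{8}$$
Replace each $L'(x)$ that is empty or longer than $\ell/2$ by the singleton $\{\min L(x)\}$. This preserves (8) at non-exceptional points. Apply the induction hypothesis to $L'$, obtaining $c'$.

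*Reconsidering the pivots.* Apply Proposition 5 at level 0, with unit weights, to the queries $(x,i,j)$ with $i\in V(x)$ and $j\in V(x)\cup\{c'(x)\}$. There are at most $2b^2s$ queries, so at most $\beta s$ points receive a wrong answer. These are the last exceptional points of the step.

Start with $j=c'(x)$ and go through the pivots $i\in V(x)$ in order, replacing $j$ by $i$ whenever the answer to $(x,i,j)$ is "yes". Let $c(x)$ be the final index. If the answers at $x$ are correct, each replacement decreases $\phi_j(x)$, and each "no" implies $\phi_j(x)\le\phi_i(x)+13\eta$. Therefore
$$\phi_{c(x)}(x)\le\phi_{c'(x)}(x),\qquad\phi_{c(x)}(x)\le\phi_i(x)+13\eta\quad(i\in V(x)).$$
In either alternative of (8), $c(x)$ is within $26\eta$ of the minimum, unless $x$ is exceptional for this step or for $c'$. The total number of exceptional points is at most $8\cdot10^{-3}s\sum_aa^{-2}<s/50$.

*The cost.* In both applications of Proposition 5 we have $|Q|\le s\ell^2$, $\varepsilon^{-3}=O(a^{30})$, $|V|/n=O(a^22^{-a})$ and
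$$\frac Bs=\frac1K+\sqrt{\frac{|V|}n}\,\frac\kappa K\le1.$$
By (5), $\Psi(B,|Q|)=O(a\sqrt{Bs})$. The set $V$ costs at most $n\le B$. So step $a$ costs
$$O\Big(a^{32}s\big(K^{-1/2}+2^{-a/4}(\kappa/K)^{1/2}\big)\Big).$$
Summing over $a\le\lceil6\log_2K\rceil$ proves the proposition. ∎

### 4.5. Finalizing

**Proposition 8.** *There is an absolute constant $C_1$ such that $D(n,\gamma)\le C_1\Lambda(n,v(\gamma),\gamma)$ for every finite distance space, every $n\ge2$ and every $\gamma\in(0,1]$.*

*Proof.* Suppose that $S$ is as at the start of this section. Let $A\subseteq S$, and choose $(R,\sigma)$ with $f_{R,\sigma}>100\eta$ on $A$ and $f_{R,\sigma}\le0$ on $S\setminus A$. Describe $\sigma$, at cost at most $n$.

Apply Propositions 6 and 7 to the positive indices, and again to the negative indices. This describes $c_+(x)$ and $c_-(x)$ which, outside a set of at most $4s/50$ points, are within $33\eta$ of the respective minima. Outside that set,
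$$\big|\phi_{c_-(x)}(x)-\phi_{c_+(x)}(x)-f_{R,\sigma}(x)\big|\le33\eta.$$
At such a point, the query $(x,c_+(x),c_-(x))$ at level $50\eta$ is high if $x\in A$ and low otherwise.

Answer these $s$ queries by Proposition 5, with $V=[n]$, unit weights and $\varepsilon=1/50$. By (5), the cost is $O(s\sqrt{\kappa/K})$. The set answered "yes" differs from $A$ in at most $s/10$ points. Describing those points costs at most $\Psi(s/10,s)<0.35s$ and determines $A$.

There are $2^s$ choices of $A$, so
$$\ln2\le0.35+O\Big(\frac{\ln(nK)}K+\frac{(\ln K)^{33}}{\sqrt K}+\sqrt{\frac\kappa K}\Big).$$
By (3), this is false when $C_1$ is large enough. ∎

## 5. Spaces of large width dimension

We use Theorem 1 of [10]: for $u\ge4$ and $k\ge1$, there is a set of $\Omega(uk\ln k)$ points in $\mathbb R^u$ that is shattered by unions of $k$ Euclidean half-spaces.

**Proposition 9.** *There is an absolute constant $v_0$ with the following property. For all $n\ge2$, $v\ge v_0$ and $0<\gamma\le1/100$, there is a finite metric space of diameter 1 in which*

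1. *$\mathrm{VC}(\mathcal W_\alpha)\le v$ for all $0\le\alpha\le\gamma$;*
2. *there is a set $S$, with $|S|\ge2$ and $|S|=\Omega(\Lambda(n,v,\gamma))$, such that for every $A\subseteq S$ some $(R,\sigma)$ has $f_{R,\sigma}>\gamma$ on $A$ and $f_{R,\sigma}<-\gamma$ on $S\setminus A$.*

*Proof.* We build the space from an array $\psi:S\times\Pi\to[0,1]$. Extend the array by an extra row and column, both called $*$, with all entries 1. Define its *row sets* and *column sets* to be
$$\{x\in S:\psi(x,p)<\psi(x,q)\}\qquad\text{and}\qquad\{p\in\Pi:\psi(x,p)<\psi(x',p)\},$$
where $p,q\in\Pi\cup\{*\}$ in the first and $x,x'\in S\cup\{*\}$ in the second. For an integer $u\ge4$, we shall construct arrays in which both families have VC-dimension $O(u)$, and distinct entries of the extended array differ by at least $4\gamma$.

Given such an array, let $\mathcal X$ be the disjoint union of $S$ and $\Pi$. Put $d(x,p)=d(p,x)=(1+\psi(x,p))/2$ for $x\in S$ and $p\in\Pi$. Put $d=0$ on the diagonal and $d=1$ elsewhere. All non-zero distances lie in $[1/2,1]$, so $d$ is a metric.

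Distinct distances differ by at least $2\gamma$. Hence $\mathcal W_\alpha=\mathcal W_0$ for $\alpha\le\gamma$, and every non-zero signed width exceeds $\gamma$ in absolute value. Apart from its two defining points, a half-space is the union of a row set and a column set. By (4) with $z=1/8$, a shattered set of size $t$ satisfies $t\ln2\le O(u)+3t/8$. So $\mathrm{VC}(\mathcal W_0)\le C_2u$ for an absolute constant $C_2$. We take $v_0=4C_2$ and $u=\lfloor v/C_2\rfloor$, which gives assertion 1.

It remains to construct one array for each term of $\Lambda$. We use the one for the larger term.

*The term $nv\ln n$.* This term is the larger only if $n\ge3$. Let $S\subset\mathbb R^u$ be the set from [10] with $k=n-1$. Let $\Pi$ consist of the traces of Euclidean half-spaces on $S$, together with one further element $p_0$. For a trace $p$, put $\psi(x,p)=0$ if $x\in p$ and $\psi(x,p)=1$ otherwise. Put $\psi(x,p_0)=1/2$.

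Every $A\subseteq S$ is a union of $n-1$ traces. Labeling these $1$ and $p_0$ as $-1$ gives assertion 2. A row set is a Boolean combination of two traces. Apart from $p_0$, a column set is a Boolean combination of two linear conditions on the $u+1$ coefficients of a half-space. So both families have VC-dimension $O(u)$.

*The term $nv\min\{n,G,\sqrt{vG}\}$.* Put
$$g=\Big\lfloor\log_8\frac1{12\gamma}\Big\rfloor\ge1,\qquad k=\min\big\{\lfloor n/2\rfloor,\ g,\ \lfloor\sqrt{ug}/2\rfloor\big\}\ge1.$$
Take $\lfloor n/(2k)\rfloor$ disjoint copies of the complete bipartite graph with $k$ left and $k$ right vertices. Replace every edge by a *bundle* of $u$ parallel edges. Let $S$ be the set of all edges, and $S_z$ the set of edges at the vertex $z$. Then $|S|\ge nku/4$, which has the required order because $g=\Omega(G)$.

We partition $S$ into *groups* of at most $g$ edges, so that each $S_z$ meets at most $2u$ groups. We also give each edge an integer color $o(x)$ with $0\le o(x)<4^g$.

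- If $k\le u$, split each bundle into $\lceil u/k\rceil$ groups of size at most $k$. Each $S_z$ meets at most $k\lceil u/k\rceil\le2u$ groups. Put $o(x)=0$.
- If $k>u$, split each side of each copy into at most $u$ parts of size at most $2k/u$. The edges between a left part and a right part of the same copy form a group, of size at most $4k^2/u\le g$. Each $S_z$ meets at most $u$ groups. Let $o$ be a proper edge coloring with $ku\le g^2$ colors.

For each group $E$, give its subsets distinct numbers $\iota_E(\cdot)\in\{0,\dots,2^g-1\}$. Let $\Pi$ consist of all pairs $(z,A)$, with $z$ a vertex and $A\subseteq S$; we say that $(z,A)$ is *at* $z$. For $x\notin S_z$, put $\psi(x,(z,A))=1$. For $x\in S_z$ in the group $E$, put
$$\psi(x,(z,A))=4\gamma\Big(3\big(2^go(x)+\iota_E(A\cap E)\big)+\tau\Big),\qquad
\tau=\begin{cases}0&z\text{ left and }x\in A,\\1&z\text{ right},\\2&z\text{ left and }x\notin A.\end{cases}$$
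These entries are multiples of $4\gamma$ and are at most $4\gamma(3\cdot8^g-1)\le1-4\gamma$.

Given $A$, use $(z,A)$ for every vertex $z$, with label $1$ on the left and $-1$ on the right. Repeat prototypes if there are fewer than $n$. At an edge $x$, the nearest prototypes of the two labels are at its ends. The signed width is $2\gamma$ if $x\in A$ and $-2\gamma$ otherwise, giving assertion 2.

Every row set lies in some $S_z$, and hence so does any non-empty set $T$ that the row sets shatter. Consider the trace on $S_z$ of the row set of $(p,q)$.

- If $p$ and $q$ are both at $z$, the trace is a union of sets $E\cap S_z$. Indeed, unequal values of $\iota_E$ decide the comparison on all of $E\cap S_z$, and equal values give equal entries.
- If $p$ is at $z$ and $q$ is not, the trace contains all of $S_z$ outside one bundle.
- If $p$ is not at $z$, the trace is contained in one bundle.

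So $2^{|T|}\le4^u+2|T|2^u$, which gives $|T|=O(u)$.

A non-empty column set, defined by $(x,x')$, contains only elements at the two ends of $x$. So a set shattered by the column sets involves at most two vertices. On the elements at one vertex $z$, the trace depends only on $x,x'\in S_z\cup\{*\}$, since edges outside $S_z$ behave like $*$. If $k\le u$, there are at most $(u^2+1)^2$ traces. If $k>u$, distinct edges at $z$ have distinct colors, and the colors decide the comparison, so the trace is everything or nothing. In both cases the VC-dimension is $O(u)$. ∎

**Remark 1.** Proposition 8 fails if $v(\gamma)$ is replaced by $\mathrm{VC}(\mathcal W_\gamma)$. Let $\gamma\le1/4$, take one copy of the multigraph above with $k=\lfloor n/2\rfloor$, and define $\Pi$ and $\mathcal X$ as before. For $x\in S_z\setminus A$, put $d(x,(z,A))=\gamma$. For $x\in S_z\cap A$, put $d(x,(z,A))=0$ if $z$ is on the left and $2\gamma$ if it is on the right. Let all other values of $d$ be 1.

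Then $W_\gamma(p,q)$ is empty when $p$ and $q$ are at the same vertex, and the other two cases for row sets are unchanged. So $\mathrm{VC}(\mathcal W_\gamma)=O(u)$. But $S$ is $\gamma$-shattered, so $D(n,\gamma)\ge\lfloor n/2\rfloor^2u$, even for constant $\gamma$.

## 6. Main result

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $\mathcal X$ be a finite set with a function $d:\mathcal X\times\mathcal X\to[0,1]$, let $n\ge2$, and let $P$ be a distribution on $\mathcal X\times\{-1,1\}$. For $\gamma\in(0,1]$, let $v=\max\{1,\mathrm{VC}(\mathcal W_{\gamma/100}),\mathrm{VC}(\mathcal W_{\gamma/2})\}$ and*
$$\Lambda=nv\Big(\ln n+\min\Big\{n,\ \ln\tfrac e\gamma,\ \sqrt{v\ln\tfrac e\gamma}\Big\}\Big),$$
*and let $w(\gamma)$ be as in Section 2.3. For any $\delta\in(0,1)$, with probability at least $1-\delta$ over an i.i.d. sample of size $m$, every choice $(R,\sigma)$ of $n$ labeled prototypes and every $\gamma\in(0,1]$ satisfy*
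$$P\big(Yf_{R,\sigma}(X)\le0\big)\le P_m\big(Yf_{R,\sigma}(X)\le\gamma\big)+\epsilon(m,\gamma,\delta),$$
*where*
$$\epsilon(m,\gamma,\delta)=\min\left\{C\sqrt{\frac{\Lambda+\ln(1/\delta)}m},\ \sqrt{\frac{3n\,w(\gamma)+\ln(4/\delta)}{2m}}\right\}.\tag{9}$$

*Proof.* Propositions 2 and 8 give the first term with probability at least $1-\delta/2$. Proposition 1 gives the second with probability at least $1-\delta/2$, since $2\ln(M(\gamma)+1)\le3w(\gamma)$ by (1). ∎

Both the prototypes and the width may be chosen after the sample is seen. The next theorem shows that $\Lambda$ has the right order.

**Theorem 2.** *There are absolute constants $c>0$ and $v_0$ such that the following holds. Let $n\ge2$, $v\ge v_0$, $0<\gamma\le1/100$ and $m\ge\Lambda=\Lambda(n,v,\gamma)$. There is a finite metric space of diameter 1, with $\mathrm{VC}(\mathcal W_\alpha)\le v$ for all $0\le\alpha\le\gamma$, and a distribution $P$, such that with probability at least $1/20$ some $(R,\sigma)$ satisfies*
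$$P\big(h_{R,\sigma}(X)\ne Y\big)\ge P_m\big(Yf_{R,\sigma}(X)\le\gamma\big)+c\sqrt{\Lambda/m}.$$

*Proof.* Take the space of Proposition 9. Shrink $S$ if necessary, so that $s=|S|$ satisfies $2\le s\le\Lambda$ and $s=\Omega(\Lambda)$. Let $P$ be uniform on $S\times\{1\}$, and let $m_x$ count the occurrences of $x$ in the sample.

Use the classifier for $A=\{x:m_x>m/s\}$. Its error exceeds its empirical margin error by $Z/(2m)$, where $Z=\sum_x|m_x-m/s|$. Each $m_x$ is binomial, with variance $\tau^2\ge m/(2s)\ge1/2$ and fourth central moment at most $3\tau^4+\tau^2\le5\tau^4$. Hölder's inequality gives $\mathbb EZ\ge s\tau/\sqrt5$, and also $\mathbb EZ^2\le s^2\tau^2$. By the Paley–Zygmund inequality, $Z\ge s\tau/(2\sqrt5)$ with probability at least $1/20$. In that event $Z/(2m)\ge\frac1{13}\sqrt{s/m}$. ∎

**Corollary 1.** *If $v\ge1$ and $\mathrm{VC}(\mathcal W_0)\le v$ in a finite distance space, then the classifiers $h_{R,\sigma}$ with $n$ prototypes have VC-dimension $O(n^2v)$. For all $n\ge2$ and $v\ge v_0$, this order is attained in a finite metric space.*

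*Proof.* If $\gamma$ is smaller than every positive entry of $F$, then $v(\gamma)\le v$ and $D(n,\gamma)$ is the VC-dimension in question. Apply Proposition 8. For the lower bound, apply Proposition 9 with $\gamma=e^{-n^2}/100$. ∎

### 6.1. Comparison with other results

With $w=w(\gamma)$, the deviation in Theorem 1 of [6] is at least
$$\sqrt{\frac{32}m\Big(\frac{n^2w}4\ln\frac{2em}w+\ln\frac8{\gamma\delta}\Big)}.$$
Whenever $w\le2m$, the second term of (9) is smaller. It replaces $n^2$ by $n$ and removes the logarithms of $m$ and $1/\gamma$.

Any bound in terms of $w$ is still affected by the size of the space. Let $a_1=d(x,q)-d(x,p)$ be the largest entry of $F$, and let $\gamma<a_1/2$. For every point $p'$, one of $d(x,q)-d(x,p')$ and $d(x,p')-d(x,p)$ exceeds $\gamma$. Hence $M(\gamma)\ge N-1$, and (1) gives $w(\gamma)\ge\frac12\log_2N$. The first term of (9) stays bounded as $N$ grows, provided that $v$ does.

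Counting the half-spaces of all pairs, as in [11, 12], bounds the VC-dimension of the classifiers by $O(n^2v\ln n)$. Corollary 1 removes the logarithm. In Euclidean space of fixed dimension, Anthony [4] obtains $O(n\ln n)$ by counting sign patterns of polynomials. The lower bound in Corollary 1 shows that no such estimate follows from the VC-dimension of the half-spaces and the triangle inequality alone.

The closest general result is Theorem 2 of Attias and Kontorovich [7], on Lipschitz aggregations of function classes. Applied to the signed width, it gives a dimension bound of order $nv'\ln^{1+\varepsilon}(en/\gamma)$. Here $v'$ is the fat-shattering dimension of the functions $d(\cdot,p)$ at a scale proportional to $\varepsilon\gamma$. On a particular space $v'$ may be smaller than $v$, so we compare the bounds under a common assumption.

Suppose that $\mathrm{VC}(\mathcal W_\alpha)\le v$ for all $0\le\alpha\le\gamma$. Then the functions $d(\cdot,p)$ have pseudo-dimension at most $v$, and the classical covering bound [5, Theorem 12.2] removes the $\varepsilon$. Together with pair counting, earlier methods thus give
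$$O\big(nv\min\{n\ln n,\ \ln(en/\gamma)\}\big).$$
The quantity $\Lambda$ is never of larger order, and it can be polynomially smaller. For bounded $v$ and $\gamma=e^{-n}$, it is of order $n^{3/2}$ rather than $n^2$. For bounded $v$ and $\gamma=n^{-\ln n}$, it is of order $n\ln n$ rather than $n\ln^2n$.

If the prototypes must be sample points, compression arguments give bounds that do not involve $v$ [11, Chapter 19]. Theorems 1 and 2, like [6], concern prototypes chosen anywhere in the space.

## 7. Conclusions

We have bounded the error of nearest-prototype classifiers on finite distance spaces in terms of the number of prototypes, the width, and the VC-dimension $v$ of the half-spaces at two offsets proportional to the width. For $v\ge v_0$, $\gamma\le1/100$ and $m\ge\Lambda$, the bound has the optimal worst-case order at small constant $\delta$, and the triangle inequality does not improve it. In this range, for large $n$, the complexity reaches order $n^2v$ exactly when $\ln(1/\gamma)$ is at least of order $\max\{n,n^2/v\}$.

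We have not tried to optimize the constants. Remark 1 shows that the offset $\gamma$ alone does not suffice, and it would be interesting to find the largest offsets that do.
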